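# Deadbeat Control under Quantization and Denial-of-Service: A Short Stability Proof with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Liu, Sun, Wang, Bullo, and Chen on the exponential stabilization of a linear plant whose input and output channels are both quantized and exposed to Denial-of-Service (DoS) attacks of bounded average frequency and duration. A short, self-contained proof is given for their deadbeat controller and their encoding scheme. Its core is a one-step induction on the plant state, which is measured in a contraction norm after a period with feedback and in the maximum norm otherwise. The statement in their arXiv version needs three corrections: the matrix bounds must include the zeroth power, the DoS inequality must be strict, and its denominator must be positive. Also, an open-loop first period must be treated as a blocked one. Scalar examples show that the statement is false if any one of these four provisions is omitted. No other restriction is added.

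**Index terms:** Denial-of-Service attacks, dynamic quantization, deadbeat control, contraction norm.

## I. Introduction

A feedback loop closed over a digital network must work with packets that carry finitely many bits and that an adversary may block. For blocking, De Persis and Tesi [1] introduced a DoS model that constrains only the average frequency and duration of attacks, in the spirit of average dwell-time [2]. For finite data rates, Brockett and Liberzon [3] let the range of the quantizer zoom in and out.

The two effects interact, because the range has to grow during an attack and shrink afterwards without losing the signal. Wakaiki, Zanma, and Liu [4] treated quantized inputs and outputs without attacks. Wakaiki, Cetinkaya, and Ishii [5] allowed attacks on a quantized output channel, and updated the range by one of three factors. Liu, Sun, Wang, Bullo, and Chen [6] extended this rule to quantization and attacks on both channels, using a deadbeat controller that drives its state estimate to zero within each output period. Their main result is [6, Thm. 1].

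The proof in [6], the only one we know of, has three stages. First, the estimation error over an attack-free stretch is expanded as a convolution and compared with a second convolution for the range. Next, decay of the range is imported from [5, Lem. 3.9]. Finally, the error bound is converted into a state bound at output instants, at input instants, and in between.

The aim here is a simpler proof. We use the classical norm $\sup_{\ell\ge0}\rho^{-\ell}|R^\ell z|$, in which a Schur stable matrix $R$ is a contraction [7]. Wakaiki [8] applied this norm to quantized self-triggered state feedback. Liu, Wakaiki, Sun, Wang, and Chen [9] used it for output feedback, in a study that also covers a deadbeat design and DoS attacks. These are the works closest to ours in method, but both have an ideal input channel and their own range updates. Our observation is that the update rule of [6], with its constants unchanged, records the one-period growth of the plant state when one switches between this norm and the maximum norm.

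The contributions are as follows.

- **c1)** We prove [6, Thm. 1], corrected as in Rmks. 1 and 2, by one induction and one count. No convolution over past periods and no external lemma is used.
- **c2)** When the matrix bounds include the zeroth power, the same argument excludes saturation and gives an explicit growth or decay rate for all numbers of quantization levels.
- **c3)** We show by scalar examples that each correction is needed, and that the rate can be attained.

*Notation:* We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the matrix norm it induces. The zeroth power of a square matrix is the identity. Numbered statements of [5] and [6] are those of the arXiv versions.

## II. Preliminaries and Problem Formulation

### A. Problem formulation

The setting is that of [6]. The plant is

$$\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t).\tag{1}$$

Outputs are sent every $\Delta>0$ time units and inputs every $\delta=\Delta/\eta$ time units, where $\eta\ge1$ is an integer. We call $[q\Delta,(q+1)\Delta)$ *period* $q$. Put $x_{q,k}:=x(q\Delta+k\delta)$, $x_q:=x_{q,0}$, $y_q:=Cx_q$, and

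$$A_d:=e^{A\delta},\qquad B_d:=\int_0^\delta e^{As}B\,ds,\qquad F:=A_d^{\eta}.\tag{2}$$

**Assumption 1 (Gains).** The gains $K$ and $M$ are such that $\bar R:=A_d+B_dK$ satisfies $\bar R^\eta=0$, and $R:=F(I-MC)$ is Schur stable.

**Assumption 2 (Initial state bound).** A number $r_0\ge|x_0|$ is available.

In [6], $\eta$ is the controllability index of $(A_d,B_d)$, and controllability and observability are assumed in order to obtain such gains. We need only the gains.

### B. Denial-of-Service attack

An attack blocks both channels for whole periods. As in [6, Sec. III], all encoders and decoders know which periods are blocked. Let $\Phi_f(q)$ be the number of off/on switches of the attack in $[0,q\Delta)$, and let $\Phi_d(q)$ be the number of attacked periods in that interval.

**Assumption 3 (DoS frequency).** For some $\kappa_f\ge0$, $\nu_f>0$ and all $q\ge0$,

$$\Phi_f(q)\le\kappa_f+q/\nu_f.\tag{3}$$

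**Assumption 4 (DoS duration).** For some $\kappa_d\ge0$, $\nu_d>0$ and all $q\ge0$,

$$\Phi_d(q)\le\kappa_d+q/\nu_d.\tag{4}$$

The closed loop is *exponentially stable* if $|x(t)|\le\Omega e^{-\sigma t}r_0$ for all $t\ge0$, where $\Omega,\sigma>0$ do not depend on $x_0$, on $r_0$, or on the attack pattern obeying (3) and (4). The choice $r_0=|x_0|$ gives the estimate stated in [6].

## III. Quantization and Attacks at Both Channels

### A. Controller architecture

Let $S$ be the set of *active* periods, in which feedback is applied. The other periods are *idle*. A period $q\ge1$ is active exactly when it is not attacked. Period $0$ is idle if attacked, and may otherwise be of either kind. By convention, $-1\notin S$.

The estimate starts from $\hat x_{-1,\eta}=0$. Write $u_{q,k}$ for the computed input and $v_{q,k}$ for the input held at the plant on $[q\Delta+k\delta,\,q\Delta+(k+1)\delta)$, where $0\le k<\eta$. For $q\in S$,

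$$\hat x_{q,0}=\hat x_{q-1,\eta}+M\big[Q_3(y_q)-Q_1(C\hat x_{q-1,\eta})\big],\qquad u_{q,k}=K\hat x_{q,k},\qquad v_{q,k}=Q_2(u_{q,k}),\tag{5}$$

where $Q_1,Q_2,Q_3$ are quantizers. For $q\notin S$,

$$\hat x_{q,0}=\hat x_{q-1,\eta},\qquad u_{q,k}=v_{q,k}=0.\tag{6}$$

In both cases,

$$\hat x_{q,k+1}=A_d\hat x_{q,k}+B_du_{q,k},\qquad x_{q,k+1}=A_dx_{q,k}+B_dv_{q,k}.\tag{7}$$

*Remark 1.* The initialization $\hat x_{0,0}=0$ of [6] applies no input in period $0$, so it corresponds to $0\notin S$. The range must then be updated as in any other idle period; see Section IV. Using the first measurement corresponds to $0\in S$. The proof covers both choices.

### B. Quantizer

A quantizer $Q$ with center $c$, range $E\ge0$, and $N\ge1$ levels cuts each side of the cube $\{z:|z-c|\le E\}$ into $N$ equal parts. It returns the center of a box containing its argument. Hence

$$|z-c|\le E\quad\Longrightarrow\quad |Q(z)-z|\le\frac EN,\qquad |Q(z)-c|\le\frac{N-1}{N}E.\tag{8}$$

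If $|z-c|>E$, the quantizer *saturates* and returns the center of some box.

The quantizers $Q_1,Q_2,Q_3$ have $N_1,N_2,N_3$ levels and ranges $E_{1,q},E_{2,q,k},E_{3,q}$, respectively. The first two are centered at the origin, and $Q_3$ is centered at $Q_1(C\hat x_{q-1,\eta})$.

### C. Stability analysis

We first recall the encoding scheme of [6] and then state the theorem. Since $R$ is Schur stable, we may fix $\rho\in(0,1)$ and $a_0,a_1,a_2>0$ such that, for all $\ell\ge0$,

$$\|R^\ell\|\le a_0\rho^\ell,\qquad \|R^\ell FM\|\le a_1\rho^\ell,\qquad \sum_{k=0}^{\eta-1}\|R^\ell A_d^{\eta-1-k}B_d\|\,\|K\bar R^kM\|\le a_2\rho^\ell.\tag{9}$$

In particular, $a_0\ge1$. Set

$$\beta:=\|C\|\Big(\frac{a_1}{N_3}+\frac{a_2(N_3-1)}{N_2N_3}\Big),\qquad \theta_a:=\|F\|,\qquad \theta_0:=a_0\rho+\beta,\qquad \theta_{na}:=\rho+\beta.\tag{10}$$

The ranges are

$$E_{1,q}=0,\qquad E_{2,q,k}=\frac{N_3-1}{N_3}\|K\bar R^kM\|E_{3,q},\qquad E_{3,q}=\|C\|r_q,\tag{11}$$

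where

$$r_{q+1}=\begin{cases}\theta_ar_q,&q\notin S,\\ \theta_0r_q,&q\in S,\ q-1\notin S,\\ \theta_{na}r_q,&q\in S,\ q-1\in S.\end{cases}\tag{12}$$

Finally, define

$$\mu_f:=\frac{\theta_0}{\theta_{na}}\ge1,\qquad \mu_d:=\max\Big\{1,\frac{\theta_a}{\theta_{na}}\Big\},\qquad \gamma:=\theta_{na}\,\mu_f^{1/\nu_f}\mu_d^{1/\nu_d}.\tag{13}$$

**Theorem 1.** *Let As. 1–4 hold for the plant (1), with the controller (5)–(7) and the encoding scheme (9)–(12). For any $N_1,N_2,N_3\ge1$, no quantizer saturates, and*

$$|x(t)|\le\Omega\,\gamma^{t/\Delta}r_0\qquad\text{for all }t\ge0,\tag{14}$$

*with $\Omega$ independent of $x_0$, $r_0$, and the attack pattern. In particular, the closed loop is exponentially stable if i) $\theta_a>\theta_{na}$, and ii)*

$$\frac1{\nu_d}<\frac{\log(1/\theta_{na})}{\log(\theta_a/\theta_{na})}-\frac{\log(\theta_0/\theta_{na})}{\log(\theta_a/\theta_{na})}\,\frac1{\nu_f}.\tag{15}$$

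*Condition i) is automatic if $A$ is not Hurwitz and*

$$N_2>\frac{a_2\|C\|}{1-\rho},\qquad N_3>\frac{\|C\|(a_1-a_2/N_2)}{1-\rho-\|C\|a_2/N_2}.\tag{16}$$

*Remark 2.* Theorem 1 of [6] assumes (16), together with $N_2>a_2/a_1$ and $N_1$ odd. The last two conditions are not needed. In the other direction, we make three corrections:

1. The bounds (9) are required for $\ell\ge0$, where [6] has $\ell\ge1$.
2. Inequality (15) is strict, where [6] allows equality.
3. Condition i) is stated. Given (16), it restricts only plants that are already stable.

Section IV shows that the theorem is false without any one of these. The argument of [6] also relies on them: its convolution contains the term $R^0$, and [5] assumes $\ell\ge0$, a strict inequality, and a plant that is not Schur stable.

The proof of Thm. 1 rests on the fact that $r_q$ bounds the state itself.

**Lemma 1.** *In the setting of Thm. 1, $|x_q|\le r_q$ for all $q\ge0$, and no quantizer saturates.*

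*Proof.* An active period multiplies $\hat x_{q,0}$ by $\bar R^\eta=0$, and an idle period keeps a zero estimate at zero. So $\hat x_{q,\eta}=0$ for all $q\ge-1$. Therefore $Q_1$ only receives and returns $0$, the center of $Q_3$ is $0$, and $\hat x_{q,0}=MQ_3(y_q)$ for $q\in S$.

Define the norm $|z|_*:=\sup_{\ell\ge0}\rho^{-\ell}|R^\ell z|$. The term $\ell=0$, the first bound in (9), and a shift of $\ell$ give, respectively,

$$|z|\le|z|_*,\qquad |z|_*\le a_0|z|,\qquad |Rz|_*\le\rho|z|_*.\tag{17}$$

We show by induction that

$$|x_q|\le r_q,\qquad\text{and}\qquad |x_q|_*\le r_q\ \text{ if }q-1\in S.\tag{18}$$

For $q=0$ this is As. 2. Suppose that it holds at $q$.

If $q\notin S$, then $|x_{q+1}|=|Fx_q|\le\theta_ar_q=r_{q+1}$, which is all that (18) requires at $q+1$.

If $q\in S$, then $|y_q|\le E_{3,q}$, and so $|u_{q,k}|=|K\bar R^kMQ_3(y_q)|\le E_{2,q,k}$ by (8). Thus no quantizer saturates in period $q$. Subtract the two recursions in (7) over this period, and use $\hat x_{q,0}=MQ_3(y_q)$ and $\hat x_{q,\eta}=0$. This gives $x_{q+1}=Rx_q+w_q$, where

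$$w_q:=FM\big[y_q-Q_3(y_q)\big]+\sum_{k=0}^{\eta-1}A_d^{\eta-1-k}B_d\big[Q_2(u_{q,k})-u_{q,k}\big].$$

By (8), (9), and (11), for every $\ell\ge0$,

$$\rho^{-\ell}|R^\ell w_q|\le\Big(\frac{a_1}{N_3}+\frac{a_2(N_3-1)}{N_2N_3}\Big)E_{3,q}=\beta r_q.$$

Hence

$$|x_{q+1}|\le|x_{q+1}|_*\le\rho|x_q|_*+\beta r_q.\tag{19}$$

By (17) and (18), $|x_q|_*$ is at most $r_q$ if $q-1\in S$, and at most $a_0r_q$ otherwise. The right side of (19) is accordingly at most $\theta_{na}r_q$ or $\theta_0r_q$, which in each case equals $r_{q+1}$. ∎

*Proof of Theorem 1.* Among periods $0,\dots,q-1$, let $d$ use the first line of (12) and $f$ the second. Only period $0$ can be idle without an attack, so $d\le\Phi_d(q)+1$. An off/on switch lies between any two uses of the second line, so $f\le\Phi_f(q)+1$. Since $\mu_f,\mu_d\ge1$, (3) and (4) yield

$$r_q=\theta_a^{d}\,\theta_0^{f}\,\theta_{na}^{q-d-f}r_0\le\theta_{na}^q\mu_f^{f}\mu_d^{d}\,r_0\le\mu_f^{\kappa_f+1}\mu_d^{\kappa_d+1}\gamma^qr_0.\tag{20}$$

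In period $q$, the plant input obeys $|v_{q,k}|\le E_{2,q,k}\le br_q$, where $b:=\|C\|\max_{0\le k<\eta}\|K\bar R^kM\|$. For $t$ in that period, Lem. 1 and variation of constants give

$$|x(t)|\le e^{\|A\|\Delta}\big(1+\Delta\|B\|b\big)r_q.$$

Together with (20) and $\gamma^q\le\max\{1,1/\gamma\}\,\gamma^{t/\Delta}$, this proves (14).

Under i), multiplying (15) by $\log(\theta_a/\theta_{na})>0$ turns it into $\log\gamma<0$, so the loop is exponentially stable. Finally, (16) gives

$$1-\theta_{na}=\Big(1-\rho-\frac{\|C\|a_2}{N_2}\Big)-\frac{\|C\|(a_1-a_2/N_2)}{N_3}>0,$$

while $\theta_a=\|e^{A\Delta}\|\ge1$ if $A$ is not Hurwitz. ∎

*Remark 3.* Inequality (19) replaces both convolutions of [6], whose counterparts in [5] are Lems. 3.5 and 3.6. The conversion from error to state disappears, because the two coincide at the end of every period. The product formula in (20) is that of [5, Lem. 3.9], obtained here without listing the attack intervals.

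*Remark 4.* Two choices preserve the constants of [6]. First, $|w_q|_*$ is bounded directly from (9), whereas the estimate $|w_q|_*\le a_0|w_q|$ could give a larger $\beta$. Second, the maximum norm is used during attacks, so the factor $a_0$ is paid once per burst of attacks rather than once per attacked period.

## IV. Numerical Examples

The following examples justify Rmks. 1 and 2; the proof above does not depend on them. For $\lambda\in\{2,\tfrac12\}$, consider the controllable and observable plant

$$\dot x=(\log\lambda)\,x+\frac{\log\lambda}{\lambda-1}\,u,\qquad y=x,$$

with $\Delta=\eta=1$, $K=-\lambda$, $M=1$, and $x_0=r_0=1$. Then $A_d=\lambda$, $B_d=1$, and $R=\bar R=0$. The bounds (9) hold for $\ell\ge1$ with any positive constants. For $\ell=0$ they require $a_0\ge1$ and $a_1,a_2\ge\lambda$.

Take $N_1=1$, $N_2=N_3=16$, and $a_1=a_2=a$, so that $\beta=31a/256$. In an active period, the applied input $x_{q+1}-\lambda x_q$ is a box center of a $16$-level quantizer with range $\frac{15}{16}\lambda r_q$. Therefore, with or without saturation,

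$$\frac{15}{256}\lambda r_q\le|x_{q+1}-\lambda x_q|\le\frac{225}{256}\lambda r_q,\qquad q\in S.\tag{21}$$

Let $\kappa_f=\kappa_d=\nu_f=\nu_d=2$. Then (15) reads $\theta_a\theta_0<1$ if $\theta_a>\theta_{na}$, and $\theta_a\theta_0>1$ if $\theta_a<\theta_{na}$. Consider four cases.

| Case | $\lambda=\theta_a$ | $a_0$ | $a$ | $\rho$ | $\theta_0$ | $\theta_{na}$ | Attacked periods | Only requirement violated |
|---|---|---|---|---|---|---|---|---|
| A | 2 | 1 | 2 | 33/128 | 1/2 | 1/2 | $q$ even | strictness in (15) |
| B | 1/2 | 4 | 2 | 65/128 | 291/128 | 3/4 | $q$ even | $\theta_a>\theta_{na}$ |
| C | 2 | 1/65 | 2 | 65/128 | 1/4 | 3/4 | $q\equiv0,1,2 \pmod 6$ | $\ell=0$ for $a_0$ |
| D | 2 | 1 | 1/16 | 1/16 | 287/4096 | 287/4096 | $q=0$ | $\ell=0$ for $a_1,a_2$ |

In every case (3) and (4) hold, $16>\max\{a/(1-\rho),1\}$, and $\theta_{na}<1$, so (16) holds as well. Inequality (15) holds in B, C, and D, and becomes an equality in A. Each case thus meets all the printed hypotheses of [6, Thm. 1]. Period $0$ is always attacked, so the start-up convention plays no role.

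In cases A, B, and C, one cycle of the attack pattern multiplies $r_q$ by $1$, $291/256$, and $9/8$, respectively. Hence $r_q$ is bounded away from zero, and (21) rules out $x_q\to0$.

In case D, $x_1=r_1=2$, so (21) gives $x_2\ge4-\frac{225}{64}>\frac25$. For $q\ge2$ we have $r_q<\frac15$, and hence $x_{q+1}-\frac25\ge2\big(x_q-\frac25\big)$. The state diverges.

Next, take the constants of case A with $\nu_d=3$, so that (15) holds. Suppose that there are no attacks and that period $0$ runs open loop, but that $r_1=\theta_0r_0$ is used, contrary to Rmk. 1. Then $x_1=2$, and $r_q\le\frac12$ for $q\ge1$. By (21), $x_{q+1}-1\ge2(x_q-1)$ for $q\ge1$, so the state diverges again.

Finally, keep these constants, follow (12), and attack the periods divisible by $3$. Thm. 1 gives exponential stability with $\gamma=2^{-1/3}$. Since $r_{3j+1}=2\gamma^{3j}$, (21) gives $|x_{3j+2}-2x_{3j+1}|\ge\frac{15}{64}\gamma^{3j}$ for all $j\ge0$. In this example, (14) therefore fails for every smaller value of $\gamma$.

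## V. Conclusions

The stability theorem of [6] for quantization and DoS attacks on both channels was proved by a one-step induction in two norms, followed by a count of the three range factors. The controller, the encoding scheme, and the DoS threshold are those of [6]. The hypotheses were corrected to include the zeroth power in the matrix bounds, a strict DoS inequality with positive denominator, and a consistent treatment of the first period. Scalar examples showed that each of these corrections is necessary.
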